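\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Convergence Bound for Wireless Federated Learning with Random Device Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), only some devices upload their models in each round. Shi, Zhou, Niu, Jiang and Geng gave a lower bound on the expected reciprocal of the resulting optimality gap. In this paper, we derive the bound by summing a single inequality over the rounds, without comparing FL with centralized gradient descent. The printed statement omits a square in one constant, which must be restored. After this correction, we prove the bound for equal dataset sizes, at least two local updates and any number of scheduled devices, and also whenever all devices are scheduled. In these cases it holds even with its scheduling term deleted. In the two remaining regimes, partial scheduling with one local update or with unequal dataset sizes, counterexamples show that the printed bound is false, and our proof gives a corrected scheduling term.
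\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model on data that stay at the network edge \cite{mcmahan}. Devices take several gradient steps on their own losses, and a base station (BS) averages the results. When bandwidth is scarce, the BS hears from only a few devices per round. To choose how many, Shi \emph{et al.} \cite[Theorem 3]{shi} bound the training loss under random scheduling, extending the bound of Wang \emph{et al.} \cite[Theorem 2]{wang} for full participation.

However, the proof of that theorem has several layers. It restarts a centralized gradient descent in every round, and imports from \cite{wang} estimates of how far the local models and their average drift from it. A variance calculation then accounts for scheduling. These estimates enter a recursion for the reciprocal of the optimality gap, which holds under four conditions. Three of the conditions are finally removed by contradiction. We know of no other proof of the theorem.

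Related bounds have been obtained in other ways. One line of work controls the drift of the local models directly \cite{khaled,li,zwang}. It needs either strong convexity or a learning rate of order $1/(\beta\tau)$, where $\beta$ is the smoothness constant and $\tau$ is the number of local updates, whereas \cite{shi} allows every $\eta\le1/\beta$. The work closest to our method is that of Rahimi and Kalogerias \cite{rahimi1,rahimi2}. They sum the subgradient inequality on each device and apply Jensen's inequality at the BS, and we follow this outline. Their error term, however, stays positive when all local losses coincide, so their result does not imply that of \cite{shi}. We also borrow from the analysis of incremental subgradient methods \cite{nedic} the idea of comparing each component with its value at the start of a cycle.

In this paper, we apply that comparison to the \emph{difference} between the global and the local loss, and treat the first local update separately. The contributions are the following.
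\begin{itemize}
\item We prove the bound from one inequality per round. No centralized sequence, drift recursion or reciprocal recursion appears, and for $\tau\ge2$ no sampling variance is computed.
\item For equal dataset sizes and $\tau\ge2$, as chosen in the experiments of \cite{shi}, the result is stronger than the original, because the scheduling term can be dropped.
\item We show that the printed statement fails in three ways and correct each of them. The corrected theorem covers all dataset sizes, all $\tau\ge1$ and any number of scheduled devices.
\end{itemize}

Section II gives the model and the bound to be proved. Section III states our results, Section IV contains the counterexamples, and Section V concludes. The two appendices hold the complete proof.

\section{System Model}
There are $M\ge2$ devices. Device $i$ holds $D_i$ samples and has a loss $F_i$ on a Euclidean space. Put $D\triangleq\sum_iD_i$, $D_{\min}\triangleq\min_iD_i$ and $p_i\triangleq D_i/D$. The global loss $F\triangleq\sum_ip_iF_i$ has a minimizer $w^*$, and the optimality gap is $\Delta(w)\triangleq F(w)-F(w^*)$.

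\subsection{Federated Learning with Device Scheduling}
Training starts from a fixed model $w_0^\Pi$. Round $k=1,\dots,K$ proceeds as follows.
\begin{enumerate}
\item The BS selects a nonempty set $\Pi_k$ of devices and sends them $w_{k-1}^\Pi$.
\item Starting from $w_{i,k}(0)=w_{k-1}^\Pi$, device $i$ computes
\[
w_{i,k}(j+1)=w_{i,k}(j)-\eta\nabla F_i(w_{i,k}(j)),\qquad 0\le j<\tau .
\]
For the analysis, we define these vectors for unscheduled devices too.
\item The BS forms
\[
w_k^\Pi=\sum_i\pi_{i,k}\,w_{i,k}(\tau),\qquad
\pi_{i,k}\triangleq\frac{D_i\,\mathbb{I}\{i\in\Pi_k\}}{\sum_{l\in\Pi_k}D_l}.
\]
\end{enumerate}
The output $\tilde w$ is a model of least global loss among $w_1^\Pi,\dots,w_K^\Pi$. The hypotheses are those of \cite{shi}.

\begin{assumption}\label{as}
Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth, and $\norm{\nabla F_i(w)-\nabla F(w)}\le\delta_i$ for all $w$. We write $\delta\triangleq\sum_ip_i\delta_i$.
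\end{assumption}

\begin{definition}
Under a stationary random scheduling policy $\Pi$, the sets $\Pi_k$ are drawn independently and uniformly from the sets of a fixed size $|\Pi|\ge1$.
\end{definition}

Assumption \ref{as} and such a policy are in force throughout. As an average of the $F_i$, the loss $F$ is also convex, $\rho$-Lipschitz and $\beta$-smooth.

\subsection{Problem Formulation}
The bound of \cite{shi} is expressed through
\begin{gather}
g_i(\tau)\triangleq\frac{\delta_i}{\beta}\big((1+\eta\beta)^\tau-1\big),\qquad
h(\tau)\triangleq\frac{\delta}{\beta}\big((1+\eta\beta)^\tau-1\big)-\eta\delta\tau,\nonumber\\
B(\Pi)\triangleq\frac{M-|\Pi|}{|\Pi|}\cdot
\frac{\beta\sum_{i,l}D_i^2D_l^2\big(g_i^2(\tau)+g_l^2(\tau)\big)}{2M(M-1)D_{\min}^2D^2},\label{B}
\end{gather}
and $\varphi\triangleq\omega(1-\eta\beta/2)$, with $\omega$ specified below. For $c\ge0$, let
\[
\epsilon(c)\triangleq\frac{1+\sqrt{1+4\eta\varphi K^2\tau c}}{2\eta\varphi K\tau},
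\qquad G(c)\triangleq\epsilon(c)+c .
\]
Thus $\epsilon(c)$ is the positive root of $\eta\varphi\tau z^2=z/K+c$, and $G$ is increasing. Theorem 3 of \cite{shi} asserts that, for $0<\eta\le1/\beta$,
\begin{equation}\label{target}
\E\left\{\frac1{\Delta(\tilde w)}\right\}\ge\frac1{G\big(\rho h(\tau)+B(\Pi)\big)} ,
\end{equation}
where we read $1/0$ as $+\infty$.

The constant $\omega$ is printed in \cite{shi} as $\min_k1/\norm{w_k^\Pi-w^*}$. In \cite[Lemma 2]{wang}, from which it is taken, the norm is squared and the initial model is included. Section IV-A shows that the square is necessary. Moreover, the proof in \cite{shi} treats $\omega$ as deterministic. We therefore let $\omega>0$ be any constant with
\begin{equation}\label{omega}
\omega\,\E\norm{w_k^\Pi-w^*}^2\le1,\qquad 0\le k\le K .
\end{equation}
The minimum of $1/\norm{w_k^\Pi-w^*}^2$ over all rounds and all schedules is one admissible choice.

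\section{Convergence Analysis}
Define the mean aggregation weights and their bias by
\[
q_i\triangleq\E\{\pi_{i,k}\},\qquad \zeta\triangleq\sum_i|q_i-p_i|\,\delta_i .
\]
If the dataset sizes are equal or all devices are scheduled, then $q_i=p_i$ and $\zeta=0$. The reader may keep to this case on a first reading.

\subsection{Progress in One Round}
We measure progress by the potential
\[
V(w)\triangleq\norm{w-w^*}^2-2\eta\Delta(w).
\]
It is nonnegative for $\eta\le1/\beta$, since $\Delta(w)\le\frac\beta2\norm{w-w^*}^2$.

\begin{theorem}\label{round}
Let $0<\eta\le1/\beta$, and put
\[
C\triangleq\begin{cases}
\binom\tau2\eta^2\beta\rho\,(\delta+2\zeta),&\tau\ge2,\\[2pt]
\frac M4B(\Pi),&\tau=1.
\end{cases}
\]
Conditionally on $w_{k-1}^\Pi=w$, we have
\begin{equation}\label{oneround}
\E\big\{V(w_k^\Pi)+2\eta\tau\Delta(w_k^\Pi)\big\}
\le V(w)+\Big(2\eta\tau+\frac4\beta\Big)C+2\eta\tau\zeta\norm{w-w^*}.
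\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{appA}.
\end{proof}

The idea is that each device runs exact gradient descent on its own loss, so the usual descent inequality applies to $F_i$ without error. It remains to replace $F_i$ by $F$. The differences $F-F_i$ are $\delta_i$-Lipschitz and average to zero at the common starting point, and no device moves farther than $\eta\tau\rho$. The replacement therefore costs at most $\eta\tau\rho\delta$. To reach the constant in \eqref{target}, we pay this cost for only $\tau-1$ of the updates. In the first update all gradients are taken at the same point, and they can be averaged directly.

\subsection{The Convergence Bound}
Summing \eqref{oneround} over the rounds gives the main result.

\begin{theorem}\label{main}
Let $0<\eta\le1/\beta$, let $\omega$ satisfy \eqref{omega}, and put
\begin{equation}\label{Bhat}
\hat B\triangleq\eta\tau\rho\zeta\big(1+\eta\beta(\tau-1)\big)+\frac M4B(\Pi)\,\mathbb{I}\{\tau=1\}.
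\end{equation}
Then
\begin{equation}\label{result}
\frac1K\sum_{k=1}^K\E\{\Delta(w_k^\Pi)\}\le G\big(\rho h(\tau)+\hat B\big),
\qquad
\E\left\{\frac1{\Delta(\tilde w)}\right\}\ge\frac1{G\big(\rho h(\tau)+\hat B\big)} .
\end{equation}
In particular, $\hat B=0$, and hence \eqref{target} holds, in each of the following cases:
\begin{enumerate}
\item the dataset sizes are equal and $\tau\ge2$, for any $|\Pi|$;
\item all devices are scheduled, for any dataset sizes and any $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{appB}.
\end{proof}

Outside these cases, scheduling is partial and either $\tau=1$ or the sizes are unequal. There $\hat B$ can exceed $B(\Pi)$, and we do not obtain the printed constant. Sections IV-B and IV-C show that \eqref{target} is false in general in both regimes.

In the first case, the proof also gives a bound free of $\omega$:
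\begin{equation}\label{linear}
\frac1K\sum_{k=1}^K\E\{\Delta(w_k^\Pi)\}
\le\frac{\norm{w_0^\Pi-w^*}^2}{2\eta\tau K}+\eta(\tau-1)\rho\delta\Big(1+\frac{\eta\beta\tau}2\Big).
\end{equation}
The absence of $|\Pi|$ does not mean that scheduling has no effect on training. It means that the allowance $\rho h(\tau)$, introduced in \cite{wang} for local drift, is large enough to cover random scheduling as well.

\section{Counterexamples}
We now show that each change to the printed statement is needed. The examples use the Huber function $\ell$, equal to $x^2/2$ for $|x|\le64$ and to $64|x|-2048$ otherwise. It is convex, Lipschitz and $1$-smooth, so Assumption \ref{as} holds in each example with $\beta=1$.

\subsection{The Missing Square}
Let $F_i=\ell$ and $\delta_i=0$ for all $i$, so that $h(\tau)=B(\Pi)=0$. Take $\eta=1/2$, $\tau=2$, $K=1$ and $w_0^\Pi=64$. Then $\tilde w=16$ and $\Delta(\tilde w)=128$. The unsquared definition gives $\omega=1/64$ and $G(0)=256/3<128$, which violates \eqref{target}. By continuity, the violation persists for small positive $\delta_i$.

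\subsection{One Local Update}
Take an even number $M$ of devices with equal dataset sizes. Half have the loss $\ell(w-1)$ and half have $\ell(w+1)$, so $w^*=0$ and $\delta_i=1$. Let $\eta=\tau=|\Pi|=1$ and $w_0^\Pi=1$. Every global model is $\pm1$. Hence
\[
\Delta(\tilde w)=\tfrac12,\qquad\omega=1,\qquad h(1)=0,\qquad B(\Pi)=1/M .
\]
For $M=K=24$ we get $G(1/24)=1/3+1/24=3/8$, and \eqref{target} claims that $2\ge8/3$.

Since $G(c)\to\sqrt{2c}+c$ as $K\to\infty$, any valid replacement for $B(\Pi)$ must stay bounded away from zero as $M$ grows. A factor of order $M$, as in \eqref{Bhat}, is thus unavoidable. In \cite[Appendix B]{shi}, this factor is lost where the squared norm of a sum of $M$ vectors is bounded by the sum of their squared norms.

\subsection{Unequal Dataset Sizes}
Normalizing by the total size of the scheduled datasets is known to bias the aggregate \cite[Section 4.2]{horvath}. This bias also defeats \eqref{target}. Let $M=2$, $|\Pi|=1$, $(D_1,D_2)=(1,3)$, and
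\[
F_1(x,y)=\ell(x-3)+\ell(y),\qquad F_2(x,y)=\ell(x+1)+\ell(y).
\]
Then $w^*=0$. Fix any $\tau\ge1$, start at $(1,1)$, set $\eta=40/(\tau K)$ and let $K\to\infty$. The models $w_k^\Pi=(x_k,y_k)$ stay in $[-1,3]\times[0,1]$, where $\Delta(w)=\norm w^2/2$, so we may take $\omega\ge1/10$. As $\rho h(\tau)+B(\Pi)=O(K^{-2})$, the right side of \eqref{target} has lower limit at least $4$.

For the left side, put $\theta=(1-\eta)^\tau$, so that $\theta^K\to e^{-40}$. We have $y_k=\theta^k$ and
\[
x_k-1=\theta(x_{k-1}-1)\pm2(1-\theta),
\]
with independent fair signs. Thus $\theta^{-k}(x_k-1)$ is a centered martingale with variance at most $4K(1-\theta)^2\theta^{-2K}=O(1/K)$. By Kolmogorov's maximal inequality, $\max_{k\le K}|x_k-1|\to0$ in probability. Now $1/\Delta(\tilde w)$ is at most $2/\min_kx_k^2$, and it is also at most $2\theta^{-2K}$, which is bounded. The left side of \eqref{target} therefore has upper limit at most $2$.

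So \eqref{target} fails for large $K$, even if $B(\Pi)$ is multiplied by any fixed constant.

\section{Conclusion}
We have proved the convergence bound for randomly scheduled FL by applying the descent inequality on each device and summing one potential over the rounds. With equal dataset sizes and at least two local updates, the bound needs no scheduling term. With one local update or unequal sizes, the printed term can be too small, and \eqref{Bhat} replaces it. A scheduling rule based on the bound could be revisited in the light of these corrections.

\appendices
\section{Proof of Theorem \ref{round}}\label{appA}
We use two textbook facts about a gradient step \cite{nesterov,beck}, and include their proof.

\begin{lemma}\label{gd}
Let $f$ be convex and $\beta$-smooth, $0<\eta\le1/\beta$, and $x^+=x-\eta\nabla f(x)$. Then $f(x^+)\le f(x)$, and for every $u$,
\begin{equation}\label{gd1}
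\norm{x^+-u}^2+2\eta\big(f(x^+)-f(u)\big)\le\norm{x-u}^2-(1-\eta\beta)\eta^2\norm{\nabla f(x)}^2 .
\end{equation}
If $u$ minimizes $f$, then also
\begin{equation}\label{gd2}
\norm{x^+-u}^2\le\norm{x-u}^2-2\eta\big(f(x)-f(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
With $a=\nabla f(x)$, we have
\[
\norm{x^+-u}^2=\norm{x-u}^2-2\eta\ip a{x-u}+\eta^2\norm a^2 .
\]
Smoothness gives $f(x^+)\le f(x)-\eta(1-\eta\beta/2)\norm a^2$, and convexity gives $f(x)\le f(u)+\ip a{x-u}$. This proves the first two claims. If $\nabla f(u)=0$, convexity at $x$ and smoothness at $u$ give
\[
f(x)+\ip a{u+\eta a-x}\le f(u+\eta a)\le f(u)+\tfrac\eta2\norm a^2,
\]
which is \eqref{gd2} by the same expansion.
\end{proof}

Fix the round and its starting point $w$. Write
\[
r=\norm{w-w^*},\qquad x_i^j=w_{i,k}(j),\qquad a_i=\nabla F_i(w),\qquad a=\nabla F(w).
\]
None of these depends on $\Pi_k$. All gradients of the $F_i$ and of $F$ have norm at most $\rho$, and $\sum_iq_i\delta_i\le\delta+\zeta$. The function $H_i\triangleq F-F_i$ is $\delta_i$-Lipschitz. Since $\sum_ip_iH_i=0$, the function $\sum_iq_iH_i=\sum_i(q_i-p_i)H_i$ is $\zeta$-Lipschitz. In particular, $b\triangleq\sum_iq_i(a_i-a)$ has norm at most $\zeta$.

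\subsection{At Least Two Local Updates}
\emph{The first update.} Put
\[
s\triangleq\sum_iq_i\norm{a_i}^2-\norm a^2=\sum_iq_i\ip{a_i-a}{a_i}+\ip ba\le\rho(\delta+2\zeta).
\]
Expanding the squares and applying \eqref{gd2} to $F$, we get
\begin{align}
\sum_iq_i\norm{x_i^1-w^*}^2
&=\norm{w-\eta a-w^*}^2+\eta^2s-2\eta\ip b{w-w^*}\nonumber\\
&\le V(w)+\eta^2s+2\eta\zeta r.\label{first}
\end{align}

\emph{The other updates.} Sum \eqref{gd1}, with $f=F_i$ and $u=w^*$, over the $\tau-1$ steps from $x_i^1$ to $x_i^\tau$. Each loss value along the way is at least $F_i(x_i^\tau)$. Of the gradient terms we keep only the first, for which smoothness gives $\norm{\nabla F_i(x_i^1)}\ge(1-\eta\beta)\norm{a_i}$. Hence
\begin{equation}\label{rest}
\norm{x_i^\tau-w^*}^2+2\eta(\tau-1)\big(F_i(x_i^\tau)-F_i(w^*)\big)
\le\norm{x_i^1-w^*}^2-(1-\eta\beta)^3\eta^2\norm{a_i}^2 .
\end{equation}

\emph{From local to global losses.} We have
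\[
\Delta(x_i^\tau)=F_i(x_i^\tau)-F_i(w^*)+\big[H_i(x_i^\tau)-H_i(w)\big]+\big[H_i(w)-H_i(w^*)\big].
\]
Since $\norm{x_i^\tau-w}\le\eta\tau\rho$, averaging gives
\begin{equation}\label{swap}
\sum_iq_i\Delta(x_i^\tau)\le\sum_iq_i\big(F_i(x_i^\tau)-F_i(w^*)\big)+\eta\tau\rho(\delta+\zeta)+\zeta r .
\end{equation}

\emph{Aggregation.} The function $U\triangleq V+2\eta\tau\Delta=\norm{\cdot-w^*}^2+2\eta(\tau-1)\Delta$ is convex, so $U(w_k^\Pi)\le\sum_i\pi_{i,k}U(x_i^\tau)$. Take expectations, and use \eqref{first}--\eqref{swap} together with $\sum_iq_i\norm{a_i}^2\ge s$:
\begin{align*}
\E\{U(w_k^\Pi)\}&\le\sum_iq_iU(x_i^\tau)\\
&\le V(w)+\big(1-(1-\eta\beta)^3\big)\eta^2s+2\eta^2\tau(\tau-1)\rho(\delta+\zeta)+2\eta\tau\zeta r .
\end{align*}
The second term is at most $3\eta^3\beta\rho(\delta+2\zeta)$, and this is at most $2\eta\tau C$ because $\tau^2(\tau-1)\ge3$. The third term is at most $4C/\beta$. This proves \eqref{oneround}.

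\subsection{One Local Update}
Here the round is an ordinary stochastic gradient step, and the left side of \eqref{oneround} is $\E\norm{w_k^\Pi-w^*}^2$. We have $w_k^\Pi=w-\eta a-\eta e$, where $e=\sum_i\pi_{i,k}(a_i-a)$ has mean $b$. By \eqref{gd2}, $\norm{w-\eta a-w^*}^2\le V(w)\le r^2$, and so
\[
\E\norm{w_k^\Pi-w^*}^2\le V(w)+2\eta\zeta r+\eta^2\E\norm e^2 .
\]
The last term is bounded by the usual calculation for sampling without replacement, which is also used in \cite{shi}. Let $m=|\Pi|$. The vectors $y_i=D_i(a_i-a)$ sum to zero, so $\sum_{i\ne l}\ip{y_i}{y_l}=-\sum_i\norm{y_i}^2$. Therefore
\begin{align*}
\E\norm e^2\le\frac{\E\norm{\sum_{i\in\Pi_k}y_i}^2}{m^2D_{\min}^2}
&=\left(\frac mM-\frac{m(m-1)}{M(M-1)}\right)\frac{\sum_i\norm{y_i}^2}{m^2D_{\min}^2}\\
&\le\frac{(M-m)\sum_iD_i^2\delta_i^2}{mM(M-1)D_{\min}^2}.
\end{align*}
Compare this with \eqref{B}, using $g_i(1)=\eta\delta_i$ and $\sum_lD_l^2\ge D^2/M$. We obtain $\eta^2\E\norm e^2\le MB(\Pi)/\beta=4C/\beta$, which proves \eqref{oneround}.\qed

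\section{Proof of Theorem \ref{main}}\label{appB}
Let $A=\frac1K\sum_{k=1}^K\E\{\Delta(w_k^\Pi)\}$, $z=A-C$, $R=\omega^{-1/2}$ and $c=\rho h(\tau)+\hat B$. The binomial theorem gives $h(\tau)\ge\binom\tau2\eta^2\beta\delta$, so $C+\eta\tau\rho\zeta\le c$.

Take expectations in \eqref{oneround} and sum over $k$. Since $V\ge0$, and $\E\norm{w_k^\Pi-w^*}\le R$ by \eqref{omega}, we get
\begin{equation}\label{sum}
\eta\tau z\le\frac{\norm{w_0^\Pi-w^*}^2}{2K}+\frac{2C}\beta+\eta\tau\zeta R .
\end{equation}
For $\zeta=0$ and $\tau\ge2$, this is \eqref{linear}.

Smoothness and Lipschitz continuity of $F$ give $z\le A\le\min\{\beta R^2/2,\ \rho R\}$. If $z>0$, multiply \eqref{sum} by $z/R^2$ and use these two bounds, along with $\norm{w_0^\Pi-w^*}\le R$:
\[
\eta\varphi\tau z^2\le\eta\omega\tau z^2\le\frac z{2K}+C+\eta\tau\rho\zeta\le\frac zK+c .
\]
Hence $z\le\epsilon(c)$, which also holds if $z\le0$. It follows that $A\le\epsilon(c)+C\le G(c)$. Finally, $\E\{\Delta(\tilde w)\}\le A$, and Jensen's inequality for $t\mapsto1/t$ gives the second part of \eqref{result}.\qed

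\end{document}
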